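# THE NUMBER OF HYPERBOLIC PAIRS IN THE METHOD OF CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A$ be a real symmetric $n\times n$ matrix whose eigenvalues lie in the set

$$S=[-c,-d]\cup[a,\infty),\qquad 0<d<c,\quad a>0, \tag{1}$$

and suppose that $Ax=b$ is to be solved by conjugate gradients [2] in exact arithmetic. The standard recurrences fail at a direction $p_k$ with $(p_k,Ap_k)=0$. Luenberger [1] continued the method by supplying a second such direction, the two forming a *hyperbolic pair*, and he gave an example that produces a sequence of these pairs. We ask how many pairs can occur before the equation has been solved to a given accuracy.

Two bounds are at hand. The number of pairs cannot exceed the number of negative eigenvalues, but that number may grow with $n$. Nor can it exceed half the number of iterations, for which there are well-known estimates by polynomials on two intervals [4]–[7]. These grow without bound with the largest eigenvalue.

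The true answer depends on neither $n$ nor the largest eigenvalue. Measure accuracy by the least residual obtainable from the directions already generated, which is the MINRES residual [3], and let $0<\varepsilon<1$. We prove that, over all problems with spectrum in $S$, the greatest number of hyperbolic pairs begun while this residual exceeds $\varepsilon$ times its initial value is exactly

$$H(\varepsilon)=\left\lceil \frac{\operatorname{arcosh}(1/\varepsilon)}{\Gamma}\right\rceil . \tag{2}$$

Here

$$\Gamma=2\,[\,K\,E(\varphi)-E\,F(\varphi)\,],\qquad \sin^2\varphi=\frac{a}{a+d},\quad 0<\varphi<\frac\pi2, \tag{3}$$

where $K,E$ and $F(\varphi),E(\varphi)$ are the complete and incomplete elliptic integrals of the first and second kinds with parameter (squared modulus) $m=(a+d)/(a+c)$. We also show that

$$\Gamma\ge\frac\pi2\sqrt{\frac{ad}{c(a+c)}}. \tag{4}$$

The count follows from a residual bound that holds at every direction of nonpositive curvature after the first. This bound uses only $a,c,d$ and the signs of the earlier curvatures. It is attained for every admissible number of positive and negative signs, and only at a hyperbolic pair. Thus the events that interrupt the standard method also certify its progress.

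The closest earlier work on curvature is that of Liu and Roosta [8], [9], who study the detection of the first nonpositive direction in MINRES and estimate how long it takes. Chen and Meurant [10] bound the best conjugate gradient residual in terms of the MINRES residual. We know of no earlier estimate of the residual by the number of nonpositive directions. Two of our tools are classical: the change of the last entry of a tridiagonal matrix to prescribe a quadrature node [11], and the differential equation for extremal polynomials on two intervals [12].

**2. The algorithm and the constants.** Write $r_k=b-Ax_k$ and $p_1=r_1\ne0$. If $(p_k,Ap_k)\neq0$, the algorithm of [1] takes

$$x_{k+1}=x_k+\frac{(r_k,p_k)}{(p_k,Ap_k)}p_k,\qquad p_{k+1}=r_{k+1}-\frac{(r_{k+1},Ap_k)}{(p_k,Ap_k)}p_k .$$

If $(p_k,Ap_k)=0$, it takes the double step

$$p_{k+1}=Ap_k-\frac{(Ap_k,A^2p_k)}{2(Ap_k,Ap_k)}p_k,\qquad x_{k+2}=x_k+\frac{(r_k,p_{k+1})p_k+(r_k,p_k)p_{k+1}}{(p_k,Ap_{k+1})},$$

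$$p_{k+2}=r_{k+2}-\frac{(r_{k+2},Ap_{k+1})}{(p_k,Ap_{k+1})}p_k .$$

We say that a *step begins at* $k$ if $p_k$ is not the second member of a pair and $r_k\ne0$. The step is *positive*, *negative* or *hyperbolic* according as $(p_k,Ap_k)$ is positive, negative or zero. The last two kinds are called *nonpositive*.

Let $V_k$ be the span of $r_1,Ar_1,\dots,A^{k-1}r_1$, with $V_0=\{0\}$. We use the following facts from [1, §3]. The algorithm continues as long as $\dim V_k=k$, and $p_1,\dots,p_k$ is then a basis of $V_k$. Directions belonging to different steps are $A$-orthogonal. If a step begins at $k$, then $r_k\perp V_{k-1}$ and $(r_1,p_k)=(r_k,r_k)$.

Let $v_1,\dots,v_k$ be obtained by orthonormalizing $r_1,\dots,A^{k-1}r_1$, and let $T_k$ have entries $(v_s,Av_{s'})$. It is a Jacobi matrix, that is, symmetric tridiagonal with positive subdiagonal. The Gram matrix of a hyperbolic pair under the form $(v,Av)$ has one eigenvalue of each sign. Hence a step begins at $k$ exactly when $T_{k-1}$ is nonsingular (with $\det T_0=1$), and its type is given by the sign of $\det T_k/\det T_{k-1}$. If $j$ nonpositive steps precede it, then $T_{k-1}$ has $j$ negative and $i=k-1-j$ positive eigenvalues.

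The measure of accuracy is the nonincreasing sequence

$$\rho_k=\min\{\|b-Ax\|:\ x\in x_1+V_{k-1}\}/\|r_1\| .$$

If a step begins at $k$, then $p_k$ spans the orthogonal complement of $AV_{k-1}$ in $V_k$. The least residual is therefore the projection of $r_1$ on $p_k$, and

$$\rho_k=\frac{(r_1,p_k)}{\|r_1\|\,\|p_k\|}=\frac{(r_k,r_k)}{\|r_1\|\,\|p_k\|}. \tag{5}$$

So $\rho_k$ is available from the vectors of the algorithm.

We now define the constants. Put

$$W(t)=(t+c)(t+d)(t-a).$$

This cubic is nonnegative exactly on $S$, and $W(0)=-acd$. For $\beta>a$ and $t<a$ let $R(t)=|W(t)|(\beta-t)$. Define $\gamma=\gamma(\beta)\in(-d,a)$, and then $\omega(\beta)$ and $g(\beta)$, by

$$\int_{-d}^{a}\frac{\gamma-t}{\sqrt{R}}\,dt=0,\qquad \omega(\beta)=\frac1\pi\int_{-c}^{-d}\frac{\gamma-t}{\sqrt R}\,dt,\qquad g(\beta)=\int_{-d}^{0}\frac{\gamma-t}{\sqrt R}\,dt. \tag{6}$$

The positive function $\omega$ is strictly decreasing. Indeed, $\gamma$ is the mean of $t$ on $(-d,a)$ under the weight $R^{-1/2}$. Increasing $\beta$ multiplies this weight by a decreasing function of $t$, so $\gamma$ decreases, and the integrand of $\omega$ decreases as well.

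For integers $i\ge0$, $j\ge1$ define $\beta_{ij}$ and $\Gamma_{ij}$ by

$$\left(i+j+\tfrac12\right)\omega(\beta_{ij})=j,\qquad \Gamma_{ij}=\left(i+j+\tfrac12\right)g(\beta_{ij}). \tag{7}$$

The first equation has at most one solution, and Lemmas 2 and 3 will show that it has one.

**3. Proof of the bound.** Throughout this section $j\ge1$, $i\ge0$ and $N=i+j$. Let $\Omega_{ij}$ be the open set of all $\theta=(\theta_1,\dots,\theta_N)$ with

$$-c<\theta_1<\dots<\theta_j<-d,\qquad a<\theta_{j+1}<\dots<\theta_N .$$

For $\theta\in\Omega_{ij}$ let $P(t)=\prod_s(t-\theta_s)$, and let $\ell_1,\dots,\ell_N$ be the Lagrange polynomials of these nodes. Let $q$ be the polynomial of degree at most $N-1$ with

$$q(\theta_s)=\frac{\operatorname{sign}\ell_s(0)}{\sqrt{W(\theta_s)}},$$

and let $\lambda$ be its coefficient of $t^{N-1}$. Put

$$\Phi(\theta)=q(0)=\sum_{s=1}^N\frac{|\ell_s(0)|}{\sqrt{W(\theta_s)}}>0 .$$

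The signs of the $\ell_s(0)$ are constant on $\Omega_{ij}$. They alternate among the negative nodes, and also among the positive nodes.

LEMMA 1. *Suppose a nonpositive step begins at $k=N+1$ after exactly $j$ nonpositive steps. Let $\kappa$ be the product of the subdiagonal entries of $T_k$. There is a number $\tau\ge0$, zero exactly when the step is hyperbolic, such that $\hat T=T_k+\tau e_ke_k'$ is singular. The other eigenvalues of $\hat T$ form a point $\theta\in\Omega_{ij}$, and*

$$1-\rho_k^2\,\bigl(1+acd\,\Phi(\theta)^2\bigr)=\bigl(v_1,W(A)q(A)^2v_1\bigr)+\tau\kappa^2\lambda^2\ \ge 0. \tag{8}$$

*Proof.* Let $u$ be the coordinate vector of $p_k$ in the basis $v_1,\dots,v_k$. Then $u_k\neq0$, and $T_ku$ is a multiple of $e_k$. With $\tau=-(p_k,Ap_k)/u_k^2$ we obtain $\hat Tu=0$. Since $\hat T$ has $T_{k-1}$ as its leading block, its other eigenvalues $\theta_1<\dots<\theta_N$ consist of $j$ negative and $i$ positive numbers.

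Put $\theta_0=0$, and let $w_s$ be the squared first component of the unit eigenvector belonging to $\theta_s$. These weights are positive and sum to one. By (5), $w_0=u_1^2/\|u\|^2=\rho_k^2$.

For $0\le s\le k-1$ the coordinate vector of $A^sv_1$ is $T_k^se_1=\hat T^se_1$. The last component of $\hat T^{k-1}e_1$ is $\kappa$. Consequently, if $f$ has degree at most $2k-1$ and $f_{2k-1}$ is its coefficient of $t^{2k-1}$, then

$$\sum_{s=0}^Nw_sf(\theta_s)=(e_1,f(\hat T)e_1)=(v_1,f(A)v_1)+\tau\kappa^2f_{2k-1}. \tag{9}$$

The right side is nonnegative when $f$ is $W$ times the square of a polynomial of degree at most $N-1$. Taking $f=W\ell_s^2$ gives

$$w_sW(\theta_s)\ge w_0\,acd\,\ell_s(0)^2>0\qquad(1\le s\le N),$$

so $\theta\in\Omega_{ij}$. Taking $f=Wq^2$, which equals one at $\theta_1,\dots,\theta_N$, gives (8). ∎

It remains to minimize $\Phi$.

LEMMA 2. *Let $\theta$ be a critical point of $\Phi$ in $\Omega_{ij}$. Then $\lambda\ne0$, and $q$ has $j-1$ zeros in $(-c,-d)$ and $i$ zeros in $(a,\infty)$. The $N+2$ zeros of $Wq$ are simple, and the zeros of $tP(t)$ strictly interlace them. Moreover $\beta_{ij}$ exists, and*

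$$\sqrt{acd}\;\Phi(\theta)=\sinh\Gamma_{ij}.$$

*Proof.* Differentiating the interpolation conditions gives

$$\frac{\partial\Phi}{\partial\theta_s}=\ell_s(0)\left[\operatorname{sign}\ell_s(0)\,(W^{-1/2})'(\theta_s)-q'(\theta_s)\right].$$

This vanishes exactly when $y=Wq^2$ has zero derivative at $\theta_s$. Thus $y-1$ is divisible by $P^2$. Its degree is odd and at most $2N+1$, so $\lambda\neq0$ and

$$y-1=\lambda^2(t-\beta)P^2 \tag{10}$$

for some real $\beta$. Setting $t=a$ shows that $\beta>a$.

By the alternation of signs, $q$ has a zero between any two consecutive nodes of the same sign. If $i=0$, this accounts for all its zeros. If $i\ge1$, it accounts for all but one, so all zeros of $y$ are real. A polynomial with only real zeros has no critical point to the right of its largest zero. Since $y'(\theta_N)=0$ and $y(\theta_N)=1$, the remaining zero of $q$ lies to the right of $\theta_N$. This proves the statements about zeros.

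We have $y'=q\,(W'q+2Wq')$. The second factor has degree $N+1$ and leading coefficient $(2N+1)\lambda$, and it vanishes at the nodes. Hence

$$y'=(2N+1)\lambda\,(t-\gamma)Pq$$

for some $\gamma$. Rolle's theorem on $[-d,a]$ shows that $\gamma\in(-d,a)$. Together with (10) this gives, for $t<a$ and away from the zeros of $y(y-1)$,

$$\frac{|y'|}{2\sqrt{|y(y-1)|}}=\left(N+\tfrac12\right)\frac{|t-\gamma|}{\sqrt{R(t)}}. \tag{11}$$

On $[-d,a]$ write $y=-\sinh^2\Psi$ with $\Psi\ge0$. The function $\Psi$ vanishes at both ends and has its maximum at $\gamma$. By (11), $\Psi'=(N+\frac12)(\gamma-t)/\sqrt R$. It follows that $\gamma=\gamma(\beta)$ and $\Psi(0)=(N+\frac12)g(\beta)$.

On $[-c,-d]$ the polynomial $y$ passes monotonically between $0$ and $1$ exactly $2j$ times. Each passage contributes $\pi/2$ to the integral of the left side of (11). Hence $(N+\frac12)\omega(\beta)=j$, and $\beta=\beta_{ij}$. Finally, $acd\,\Phi^2=-y(0)=\sinh^2\Psi(0)$. ∎

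LEMMA 3. *The function $\Phi$ attains its minimum on $\Omega_{ij}$. The minimum equals $(acd)^{-1/2}\sinh\Gamma_{ij}$, and it decreases strictly as $i$ increases.*

*Proof.* Fix $j$, and let $M_i$ be the infimum of $\Phi$ on $\Omega_{ij}$. In the bounded variables $z_s=1/\theta_s$, the $s$th term of $\Phi$ is

$$\frac{|z_s|^{3/2}}{\sqrt{|(1+cz_s)(1+dz_s)(1-az_s)|}}\ \prod_{s'\ne s}\frac{|z_s|}{|z_s-z_{s'}|}.$$

Take a minimizing sequence along which every $z_s$ converges. If the limit of $z_s$ is not zero, then no factor in the denominator of the $s$th term can tend to zero, since that term stays bounded. The negative $z_s$ cannot tend to zero. The reciprocals of the nonzero limits therefore form a point $\theta^*\in\Omega_{i'j}$ with $i'\le i$.

In the terms with nonzero limits, each factor $|z_s|/|z_s-z_{s'}|$ with $z_{s'}\to0$ tends to one. Discarding the other terms, we obtain

$$M_i\ge\Phi(\theta^*)\ge M_{i'}. \tag{12}$$

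In particular $M_0$ is attained.

Now suppose that $i\ge1$ and that $M_0>\dots>M_{i-1}$ are attained. Let $\theta\in\Omega_{i-1,j}$ be a minimizer, with its associated $q,\lambda,P,\ell_s$. Append a large node $L$. Each old term is multiplied by $L/(L-\theta_s)$, and the new term is $O(L^{-5/2})$. Thus

$$\Phi(\theta,L)=M_{i-1}+\frac1L\sum_s\ell_s(0)\,\theta_s\,q(\theta_s)+O(L^{-2}).$$

The polynomial interpolating $tq(t)$ at the old nodes is $tq(t)-\lambda P(t)$, so the sum equals $-\lambda P(0)$. By Lemma 2, both $q$ and $P$ have only real zeros, of which exactly $i-1$ are positive. Since $q(0)>0$, both $\lambda$ and $P(0)$ have the sign $(-1)^{i-1}$.

The sum is therefore negative, and $M_i<M_{i-1}$. This excludes $i'<i$ in (12), so $M_i$ is attained. Its value is given by Lemma 2. ∎

LEMMA 4. *As $i\to\infty$, the numbers $\Gamma_{ij}$ decrease strictly to $j\Gamma$. The constant $\Gamma$ satisfies* (4).

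*Proof.* The decrease is Lemma 3. Since $\omega(\beta_{ij})\to0$ and $\omega$ is positive and decreasing, $\beta_{ij}\to\infty$. By (7), $\Gamma_{ij}=j\,g(\beta_{ij})/\omega(\beta_{ij})$. Multiply the integrals in (6) by $\sqrt\beta$ and let $\beta\to\infty$. We find that $\Gamma_{ij}\to j\pi I_0/I_1$, where

$$I_0=\int_{-d}^0\frac{\gamma_\infty-t}{\sqrt{|W|}}\,dt,\qquad I_1=\int_{-c}^{-d}\frac{\gamma_\infty-t}{\sqrt{W}}\,dt,\qquad \int_{-d}^a\frac{\gamma_\infty-t}{\sqrt{|W|}}\,dt=0 .$$

On $[-d,a]$ put $t=a-(a+d)\sin^2\psi$ and $\Delta(\psi)=(1-m\sin^2\psi)^{1/2}$. Then

$$t+c=(a+c)\Delta^2,\qquad \frac{|dt|}{\sqrt{|W|}}=\frac{2\,d\psi}{\sqrt{a+c}\,\Delta},$$

and $t=0$ corresponds to $\psi=\varphi$. Hence $\gamma_\infty+c=(a+c)E/K$, and

$$I_0=\int_0^a\frac{t-\gamma_\infty}{\sqrt{|W|}}\,dt=2\sqrt{a+c}\left[E(\varphi)-\frac EKF(\varphi)\right]=\frac{\sqrt{a+c}}{K}\,\Gamma .$$

On $[-c,-d]$ put $t=-c+(c-d)\sin^2\psi$. Let $K_*,E_*$ be the complete integrals with parameter $1-m$. Legendre's relation $EK_*+E_*K-KK_*=\pi/2$ gives

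$$I_1=2\sqrt{a+c}\left[\left(\frac EK-1\right)K_*+E_*\right]=\frac{\pi\sqrt{a+c}}{K}.$$

Thus $\pi I_0/I_1=\Gamma$.

To prove (4), write

$$\frac\Gamma2=\int_0^{\pi/2}\!\int_0^\varphi\left(\frac{\Delta(\psi)}{\Delta(\chi)}-\frac{\Delta(\chi)}{\Delta(\psi)}\right)d\psi\,d\chi=m\int_\varphi^{\pi/2}\!\int_0^\varphi\frac{\sin^2\chi-\sin^2\psi}{\Delta(\psi)\Delta(\chi)}\,d\psi\,d\chi ,$$

the part with $\chi<\varphi$ cancelling by antisymmetry. In the last integral the denominator is at most $\Delta(\varphi)=\sqrt{c/(a+c)}$. The numerator is nonnegative, and its integral is $(\pi/8)\sin2\varphi=\pi\sqrt{ad}/(4(a+d))$. This gives (4). ∎

THEOREM 1. *Let $A$ have its spectrum in $S$. Suppose that a nonpositive step begins at $k$ after exactly $j\ge1$ nonpositive steps, and put $i=k-1-j$. Then*

$$\rho_k\le\frac1{\cosh\Gamma_{ij}}<\frac1{\cosh j\Gamma}. \tag{13}$$

*The first inequality is strict unless the step is hyperbolic.*

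*Proof.* By Lemmas 1 and 3, $\rho_k^{-2}\ge1+acd\,\Phi(\theta)^2\ge\cosh^2\Gamma_{ij}$. If equality holds throughout, then $\theta$ is a minimizer. In that case $\lambda\ne0$ by Lemma 2, and (8) forces $\tau=0$. The second inequality in (13) is Lemma 4. ∎

**4. Proof of sharpness.** We first show that the first bound in (13) is attained.

THEOREM 2. *For every $i\ge0$ and $j\ge1$ there is a problem of order $i+j+2$, with spectrum in $S$, in which a hyperbolic step begins at $k=i+j+1$ after exactly $j$ nonpositive steps, and $\rho_k=1/\cosh\Gamma_{ij}$.*

*Proof.* Let $\theta$ minimize $\Phi$ on $\Omega_{ij}$, and let $\xi_1,\dots,\xi_{N+2}$ be the zeros of $Z=Wq$. They lie in $S$. By the interlacing in Lemma 2, the numbers $\xi_sP(\xi_s)Z'(\xi_s)$ are nonzero and have a common sign. Take $A=\operatorname{diag}(\xi_s)$ and $x_1=0$, and let $b=r_1$ have components

$$|\xi_sP(\xi_s)Z'(\xi_s)|^{-1/2}.$$

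Then $\dim V_k=k$. For every polynomial $f$ of degree at most $N$,

$$\bigl(f(A)r_1,AP(A)r_1\bigr)=\pm\sum_s\frac{f(\xi_s)}{Z'(\xi_s)}=0,$$

since the sum is a divided difference of order $N+1$. Hence $T_kP(T_k)e_1=0$. As $e_1$ is a cyclic vector of $T_k$, the characteristic polynomial of $T_k$ is $tP(t)$.

Two consecutive leading minors of a Jacobi matrix cannot both vanish, so a hyperbolic step begins at $k$. It follows exactly $j$ nonpositive steps, because $P$ has $j$ negative zeros. In (8) we now have $\tau=0$ and $W(A)q(A)=0$. Therefore $\rho_k^{-2}=1+acd\,\Phi(\theta)^2=\cosh^2\Gamma_{ij}$. ∎

In this example the earlier nonpositive steps need not be hyperbolic. We shall make them so, one at a time, by adding large positive eigenvalues.

For this purpose we describe a problem by its spectral measure $\mu$, defined by $\int f\,d\mu=(v_1,f(A)v_1)$. Every probability measure with finite support in $S$ arises from a diagonal matrix in this way. The matrix $T_k$ is determined by the moments of $\mu$ of orders at most $2k-1$. Also

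$$\rho_l(\mu)^2=\min\left\{\int f^2d\mu:\ \deg f\le l-1,\ f(0)=1\right\}.$$

Let $\nu_l(\mu)$ be the number of negative eigenvalues of $T_l$. It is the greatest dimension of a space of polynomials of degree at most $l-1$ on which $\int tf^2d\mu$ is negative definite. At least $\nu_l(\mu)$ nonpositive steps begin at indices not exceeding $l$.

LEMMA 5. *Suppose that $\mu$ has at least $2l$ atoms and that a negative step begins at $k\le l$. For every $\delta>0$ there is a probability measure $\tilde\mu$ on $S$, having the atoms of $\mu$ and one more, with the following properties. The steps beginning before $k$ keep their types, the step beginning at $k$ is hyperbolic, and*

$$\nu_{l+1}(\tilde\mu)\ge\nu_l(\mu),\qquad \rho_{l+1}(\tilde\mu)>\rho_l(\mu)-\delta .$$

*Proof.* Define $\tau>0$, $\kappa$ and $\hat T$ as in the proof of Lemma 1. Their construction and formula (9) do not require $j\ge1$. Choose $2k-1$ atoms $t_s$ of $\mu$, with Lagrange polynomials $h_s$. For large $L$ put

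$$\eta=\frac{\tau\kappa^2}{\prod_s(L-t_s)},\qquad \tilde\mu=\mu+\eta\Bigl(\delta_L-\sum_sh_s(L)\,\delta_{t_s}\Bigr),$$

where $\delta_t$ denotes the unit mass at $t$.

The added term annihilates the polynomials of degree at most $2k-2$, and it takes the value $\tau\kappa^2$ on $t^{2k-1}$. Since $\eta h_s(L)=O(1/L)$, the measure $\tilde\mu$ is a probability measure for large $L$, and its masses at the old atoms tend to those of $\mu$. By (9), its Jacobi matrix of order $k$ is $\hat T$. This proves the statements about the types of steps.

If $\deg f\le l-1$, then $(1-t/L)f$ has degree at most $l$ and vanishes at $L$. Hence the quadratic forms $\int t(1-t/L)^2f^2d\tilde\mu$ converge to $\int tf^2d\mu$. It follows that $\nu_{l+1}(\tilde\mu)\ge\nu_l(\mu)$ for large $L$.

Finally let $f_L$ be the polynomial, of degree at most $l$, that attains $\rho_{l+1}(\tilde\mu)$. Then $\int f_L^2d\tilde\mu\le1$. Since $\mu$ has more than $l$ atoms, the coefficients of $f_L$ remain bounded. Moreover

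$$|f_L(L)|\le\eta^{-1/2}=O(L^{k-1/2}).$$

As $l\ge k$, the coefficient of $t^l$ in $f_L$ must tend to zero. Every limit point $f$ of $f_L$ thus has degree at most $l-1$ and satisfies $f(0)=1$. Consequently $\liminf_{L\to\infty}\rho_{l+1}(\tilde\mu)\ge\rho_l(\mu)$. ∎

THEOREM 3. *Let $0<\varepsilon<1$. Over all $n$, all real symmetric $n\times n$ matrices with spectrum in $S$, and all $b$ and $x_1$, the greatest number of hyperbolic steps that begin at indices $k$ with $\rho_k>\varepsilon$ is exactly $H(\varepsilon)$. The maximum is the same if negative steps are counted as well.*

*Proof.* Suppose that $h\ge2$ nonpositive steps begin with $\rho_k>\varepsilon$. Theorem 1, applied to the last of them, gives $\cosh((h-1)\Gamma)<1/\varepsilon$. Hence $h\le H(\varepsilon)$. This also holds for $h\le1$, since $H(\varepsilon)\geq1$.

For the converse put $j=H(\varepsilon)-1$, so that $\cosh j\Gamma<1/\varepsilon$. If $j=0$, take $A=\operatorname{diag}(-d,a)$ and $r_1=(\sqrt a,\sqrt d)'$. The first step is then hyperbolic, and $\rho_1=1$.

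If $j\ge1$, use Lemma 4 to choose $i$ with $\cosh\Gamma_{ij}<1/\varepsilon$. Take the measure of Theorem 2 and put $l=i+j+1$. On the polynomials of degree at most $l-1$, the form $\int tf^2d\mu$ has $j$ negative squares and has $P$ as a null vector. Since $P(-c)\ne0$, a small increase of the mass at $-c$ makes the form negative definite on a space of dimension $j+1$. Now add sufficiently small masses at further points of $S$, and normalize. By continuity we obtain a measure with at least $2(l+j+1)$ atoms for which

$$\nu_l\ge j+1,\qquad \rho_l>\varepsilon. \tag{14}$$

The first $j+1$ nonpositive steps of this problem begin at indices not exceeding $l$. If any of them is negative, apply Lemma 5 to the earliest such step, with $\delta$ small, and replace $l$ by $l+1$. Then (14) remains true, that step becomes hyperbolic, and the earlier steps keep their types. After at most $j+1$ applications, the first $j+1$ nonpositive steps are all hyperbolic. Each begins at an index $k\le l$, where $\rho_k\ge\rho_l>\varepsilon$. ∎

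**5. Examples and remarks.** For $a=d=1$ and $c=2$, formula (3) gives $\Gamma\approx0.858$ and $H(10^{-6})=17$. Thus if the negative eigenvalues lie in $[-2,-1]$ and the positive ones are at least $1$, no more than seventeen hyperbolic pairs begin before $\rho_k$ has fallen to $10^{-6}$. Some problems of this class have seventeen. The number of iterations required in the same class is unbounded.

The application that motivated [1] is constrained minimization, with

$$A=\begin{bmatrix}Q&D'\\ D&0\end{bmatrix}.$$

Suppose that $Q\ge aI$ and $\sigma I\le DQ^{-1}D'\le cI$, where $a,\sigma>0$. The spectrum can be located by standard arguments (compare [13]). If $(x,y)$ is an eigenvector for an eigenvalue $t>0$, then $x\neq0$ and

$$t\|x\|^2=(x,Qx)+\|Dx\|^2/t,$$

so $t\ge a$. If $-t<0$ is an eigenvalue, then $t$ is an eigenvalue of $D(Q+tI)^{-1}D'$. Since

$$\frac{a}{a+t}\,Q^{-1}\le(Q+tI)^{-1}\le Q^{-1},$$

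we obtain $\sigma a/(a+c)\le t\le c$. By Theorem 3 and (4), the number of nonpositive steps begun with $\rho_k>\varepsilon$ is at most

$$\left\lceil\frac2\pi\Bigl(1+\frac ca\Bigr)\sqrt{\frac c\sigma}\,\log\frac2\varepsilon\right\rceil .$$

Neither $\|Q\|$ nor the number of constraints appears in this bound.

One may prefer to measure accuracy by the algorithm's own residual $r_k$. At a hyperbolic step, $Ap_k\perp V_k$ and $p_k-r_k\in V_{k-1}$. So $Ap_k$ is the component of $Ar_k$ orthogonal to $V_k$, and $\|Ap_k\|\le\|A\|\,\|r_k\|$. Since $(A+dI)(A-aI)\ge0$ and $(p_k,Ap_k)=0$, we also have $\|Ap_k\|^2\ge ad\,\|p_k\|^2$. With (5) these inequalities give

$$\|r_k\|\le\frac{\|A\|}{\sqrt{ad}}\,\rho_k\,\|r_1\| .$$

For indefinite $A$, therefore, at most $H(\varepsilon\sqrt{ad}/\|A\|)$ pairs begin with $\|r_k\|>\varepsilon\|r_1\|$. The norm of $A$ enters only through its logarithm.

In potential theory, $g(\beta)$ is the value at the origin of the Green's function, with pole at infinity, for $[-c,-d]\cup[a,\beta]$. The classical convergence factor per iteration is $e^{-g(B)}$, where $B$ is an upper bound for the spectrum [5], [7]. Theorem 1 replaces $B$ by $\beta_{ij}$, which is read from the signs of the curvatures, and its rate is better whenever $\beta_{ij}<B$.

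Some questions remain. If an upper bound $B$ is imposed on the spectrum, then (2) is still an upper bound for the number of pairs, but we have not found the exact maximum. Also, the results concern exact arithmetic and directions with $(p_k,Ap_k)\le0$. They do not count the directions of small positive curvature that a numerical tolerance, such as the one used in [1], would treat as singular.
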